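# A note on the risk of plateau selection for estimating the density at a quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farah, Latouche and Bouaziz (2025) estimate the density at a quantile by Gaussian resampling, and tune the resampling variance by looking for the flattest local extremum of the estimate along a grid. We determine the exponent of every moment of the resulting error, for right-censored data. On a long enough grid the mean absolute error is $n^{-2/5+o(1)}$, as for the best deterministic variance. The mean squared error, however, is not of order $n^{-4/5}$. It equals $n^{-1/2-3\theta/5+o(1)}$, where $\theta$ is the persistence exponent of the heat equation in dimension five. We prove that $1/2+3\theta/5$ lies between $0.677$ and $0.782$; published simulations of $\theta$ give $0.690$. Even an oracle choosing the most accurate local extremum suffers this loss. We then show that minimizing the variation over $m$ steps of a geometric grid gives the order $n^{-4/5}$ if and only if $m\ge3$.

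## 1 Introduction

Standard errors and tests for a survival quantile depend on the density at that quantile, and any estimator of this density has to be tuned. Following Zeng and Lin (2008), Lin et al. (2015) perturb the estimated quantile by Gaussian noise and regress the Kaplan–Meier estimator on the perturbations. Farah et al. (2025) proved consistency when the standard deviation $\sigma$ of the noise is of order $n^\alpha$ with $|\alpha|<1/2$. They observed that the mean squared error (MSE) has a plateau in $\sigma$, and designed a grid search to locate it. The search lists the local extrema of the estimate and returns the flattest one. They evaluated its MSE by simulation.

Choosing a parameter where the answer varies least is an old idea. It appears as minimal sensitivity in Stevenson (1981), as minimum volatility in Politis et al. (1999), and as the quasi-optimality criterion in inverse problems. The closest theory that we know concerns this last criterion. Bauer and Reiß (2008) proved oracle inequalities for moments below a threshold, for spectral cut-off with independent coordinates and on average over a Gaussian prior. Kindermann et al. (2018) obtained convergence rates for linear functionals under a condition on the noise. These are upper bounds, and they do not cover a search restricted to local extrema.

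Here we ask what such a search costs in the samples where the plateau fails to appear. For large $\sigma$ the bias makes the estimate monotone, so the local extrema are created by noise. Occasionally the noise is itself monotone over a long range of scales. The search must then return a very small $\sigma$, and the error is large. We show that these samples determine the MSE, and that their probability is governed by a persistence exponent studied by Majumdar et al. (1996), Derrida et al. (1996) and Dembo and Mukherjee (2015).

Section 2 describes the model and the algorithm. Section 3 gives the main result, with matching upper and lower exponents. Section 4 gives the exact order of the risk of a modified search, and Section 5 concludes. All proofs are in the Supplemental material at the end.

## 2 Methods

### 2.1 Preliminaries

We observe $n$ independent copies of $(\min(\tilde T,\tilde C),\mathbb 1_{\tilde T\le\tilde C})$, where $\tilde T$ and $\tilde C$ are independent. The distribution function $F=1-S$ of $\tilde T$ and the survival function $G$ of $\tilde C$ are continuous. The uncensored case $G\equiv1$ is allowed.

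Fix $p\in(0,1)$ and let $F(q)=p$. We assume that, on some interval $I=[q-\tau,q+\tau]$, the function $G$ is Lipschitz and $F$ has a positive $C^2$ density $f$. We also assume
$$S(q+\tau)G(q+\tau)>0,\qquad f''(q)\neq0 .$$
These conditions hold in both simulation scenarios of Farah et al. (2025).

Let $\hat F$ be the Kaplan–Meier estimator and $\hat q=\inf\{t:\hat F(t)\ge p\}$. If this set is empty, $\hat q$ is the largest observation.

A sequence of events is *negligible* if its probability is $O(n^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if for some $C$ the bound $|U|\le(\log n)^CV$ holds outside a negligible event, simultaneously over the stated range of parameters.

### 2.2 Resampling estimator and grid search

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. As in the theoretical part of Farah et al. (2025), the number of resamples is sent to infinity. The least squares slope then becomes
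$$\hat f(\sigma)=\frac{\sqrt n}{\sigma^2}\int u\Big\{\hat F\Big(\hat q+\frac u{\sqrt n}\Big)-p\Big\}\varphi_\sigma(u)\,du=\int\varphi_{\sigma/\sqrt n}(t-\hat q)\,d\hat F(t).\tag{1}$$
The second equality is Gaussian integration by parts, familiar from induced smoothing (Brown and Wang, 2005). Thus $\hat f(\sigma)$ is a kernel estimator with bandwidth $\sigma/\sqrt n$.

Fix a step $\delta>0$ and an integer $w\ge1$, and let $\sigma_j=j\delta$ for $1\le j\le N$. The *variation* of a window of consecutive grid points is the sum of the absolute increments of $\hat f$ over it. Call $\sigma_j$, with $w<j\le N-w$, a *candidate* if $\hat f(\sigma_j)$ is the largest or the smallest value of $\hat f$ on the window $\sigma_{j-w},\dots,\sigma_{j+w}$. Algorithm 1 of Farah et al. (2025) defines $\hat\sigma$ as follows.

- **Step 1.** If there are candidates, return the one whose window has the least variation.
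- **Step 2.** Otherwise, return the midpoint of the window $\sigma_j,\dots,\sigma_{j+w}$ with the least variation.

Ties are broken arbitrarily. We let the grid grow within the range where consistency is known:
$$\sigma_N\asymp n^\alpha,\quad 0<\alpha<\tfrac12,\qquad\text{and we set}\quad a=\min(\alpha,\tfrac3{10}).$$

## 3 Theoretical results

We need an approximation of the whole path $\sigma\mapsto\hat f(\sigma)$ that remains valid on events of polynomially small probability. Put $v=f(q)/G(q)$ and
$$X(\sigma)=\operatorname{sign}(f''(q))\;n^{1/4}v^{-1/2}\{\hat f(\sigma)-f(q)\}.$$
Running the algorithm on $X$ instead of $\hat f$ does not change $\hat\sigma$.

**Proposition 3.1.** *On a suitable probability space there is a probability $\mathbb Q$ such that $1/2\le d\mathbb Q/d\mathbb P\le2$ outside an event negligible for both measures, and there is a standard $\mathbb Q$-white noise $W$, such that on $[\delta,\sigma_N]$*
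$$X=Z+b+R,\qquad Z(\sigma)=\int\varphi_\sigma(u)\,W(du).$$
*The function $b$ is deterministic and, for $0\le i\le3$,*
$$b(\sigma)\asymp\sigma b'(\sigma)\asymp n^{-3/4}\sigma^2,\qquad \sigma^i|b^{(i)}(\sigma)|\le Cn^{-3/4}\sigma^2,\qquad \sigma^iR^{(i)}(\sigma)\prec n^{-1/4}.$$

For deterministic $\sigma$ the error therefore has the usual kernel order $n^{-1/4}\sigma^{-1/2}+\sigma^2/n$. Its minimum over the grid is of order
$$\psi_n=n^{-1/4-a/2},$$
attained at $\sigma\asymp n^a$. In particular, the rate $n^{-1/2}$ announced by Farah et al. (2025) does not hold. A fixed $\sigma$ gives $n^{-1/4}$, in agreement with the bound in their Proposition 3.2.

Local extrema come from sign changes of the derivative. Since $\operatorname{Cov}(Z(s),Z(t))=\{2\pi(s^2+t^2)\}^{-1/2}$, the process $Y(\sigma)=\sigma^{3/2}Z'(\sigma)$ satisfies
$$\operatorname{Cov}(Y(s),Y(t))=\frac3{8\sqrt\pi}\operatorname{sech}^{5/2}\big(\log(s/t)\big).\tag{2}$$

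Now let $Y_d$ be the centered stationary Gaussian process with covariance $\operatorname{sech}^{d/2}(t/2)$. It is the normalized value, at a fixed point and at time $e^t$, of the solution of the heat equation in $\mathbb R^d$ started from white noise. By (2), $Y(e^{t/2})$ is a multiple of $Y_5$. We use two published results.

- The limit
$$\theta(d)=-\lim_{T\to\infty}T^{-1}\log\mathbb P\Big(\sup_{[0,T]}Y_d\le\gamma_T\Big)$$
exists and is the same for all choices of $\gamma_T\to0$. Moreover, $\theta(d)/d$ is nonincreasing and $\theta(d)/\sqrt d$ is nondecreasing (Dembo and Mukherjee, 2015, Lemma 1.1).
- One has $\theta(2)=3/16$ (FitzGerald et al., 2022, Section 3.1; see also Poplavskyi and Schehr, 2018).

It follows that $\kappa=2\theta(5)$ satisfies
$$\frac12<\frac38\sqrt{\frac52}\le\kappa\le\frac{15}{16}<1,\tag{3}$$
and that, as $M\to\infty$ and $\gamma\to0$,
$$\mathbb Q\big(Y\ge\gamma\text{ on }[s,Ms]\big)=M^{-\kappa+o(1)}.\tag{4}$$
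The left side of (4) does not depend on $s$. We can now state the main result.

**Proposition 3.2.** *For every $x\in(0,a)$ and every $r>0$,*
$$\mathbb P(\hat\sigma\le n^{a-x})=n^{-\kappa x+o(1)},\tag{5}$$
$$\mathbb P\big(|\hat f(\hat\sigma)-f(q)|\ge\psi_nn^{x/2}\big)=n^{-\kappa x+o(1)},\tag{6}$$
$$\mathbb E|\hat f(\hat\sigma)-f(q)|^r=n^{-r/4-a\min(r/2,\,\kappa)+o(1)}.\tag{7}$$
*The lower bounds in (5)–(7) hold for every rule that returns a candidate whenever one exists, even if the rule knows $f(q)$.*

The error thus has tail index $2\kappa$, whatever $p$, $\delta$, $w$ and the censoring distribution. Its $r$-th moment has the same exponent as $\psi_n^r$ exactly when $r\le2\kappa$. By (3), this threshold is strictly between $1$ and $2$.

**Corollary 3.1.** *If $3/10\le\alpha<1/2$, then*
$$\mathbb E|\hat f(\hat\sigma)-f(q)|=n^{-2/5+o(1)},\qquad \mathbb E|\hat f(\hat\sigma)-f(q)|^2=n^{-1/2-3\theta(5)/5+o(1)},$$
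*and $0.677<1/2+3\theta(5)/5\le25/32<4/5$. No other $\alpha\in(0,1/2)$, and no other way of choosing among the candidates, improves the MSE exponent.*

Newman and Loinaz (2001) report the numerical value $\theta(5)=0.3173(2)$. It corresponds to a tail index of $1.27$ and an MSE of about $n^{-0.690}$. This value is not used in the proofs.

## 4 Variance selection on a geometric grid

By Proposition 3.2, a better rule must sometimes pass over all the candidates. We therefore drop Step 1, and we measure the variation over windows whose length is proportional to $\sigma$.

Fix $\lambda>1$ and an integer $m\ge1$. Let $\sigma_j=\delta\lambda^j$ for $0\le j\le N$, with $\sigma_N\asymp n^\alpha$ and $3/10\le\alpha<1/2$. Define $\check\sigma=\sigma_{\check\jmath}$, where
$$\check\jmath\in\operatorname*{argmin}_{0\le j\le N-m}\ \sum_{i=j}^{j+m-1}|\hat f(\sigma_{i+1})-\hat f(\sigma_i)|.$$
For $m=1$ this is the quasi-optimality criterion.

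**Proposition 4.1.** *For every $r>0$,*
$$\mathbb E|\hat f(\check\sigma)-f(q)|^r\asymp\begin{cases}n^{-2r/5},&r<m,\\ n^{-2r/5}\log n,&r=m,\\ n^{-r/4-3m/20},&r>m.\end{cases}$$

The MSE is thus of order $n^{-13/20}$ for $m=1$, of order $n^{-4/5}\log n$ for $m=2$, and of order $n^{-4/5}$ for $m\ge3$.

The upper bound follows the strategy of Bauer and Reiß (2008), who compare each index with the oracle index. Their Example 3.6 already points to blocks of three coordinates for quadratic loss. Proposition 4.1 treats a fixed density with correlated increments, proves that the threshold is necessary, and gives the order of the risk at and beyond it.

## 5 Conclusion

On a long enough grid, the search of Farah et al. (2025) finds the right scale in most samples. Its MSE is nevertheless set by the rare samples whose only local extrema lie near the bottom of the grid. A three-step window on a geometric grid removes this loss and needs no pilot estimate.

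These results concern a fixed distribution with $f''(q)\ne0$ and infinitely many resamples. We do not identify the factors $n^{o(1)}$ in Proposition 3.2. The loss in MSE grows slowly, roughly like $n^{0.11}$, so it does not conflict with the favorable simulations reported for $n\le200$. We have not studied the modified rule numerically.

## Supplemental material: proofs and technical details

### A.1 Preliminaries

Let $\Theta(t)=\int_{-\infty}^tdF/(S^2G)$. We use the strong approximation of the Kaplan–Meier estimator (Burke et al., 1988; Major and Rejtő, 1988). It constructs the sample together with a Brownian motion $\mathbb B$ so that, for all $y>0$,
$$\mathbb P\Big(\sup_{t\le q+\tau}\big|\sqrt n(\hat F-F)(t)-S(t)\mathbb B(\Theta(t))\big|>\frac{c_1\log n+y}{\sqrt n}\Big)\le c_2e^{-c_3y}.\tag{8}$$
We take $y=\log^2n$, and we extend $\mathbb B$ to a two-sided Brownian motion.

We also use a standard consequence of the Gaussian tail bound, applied on a net of mesh $n^{-C}$. Suppose that a smooth centered Gaussian field, on a box of polynomial size, has derivatives with polynomially bounded variances. If its standard deviation is at most $s_n\ge n^{-C}$, then the field is $\prec s_n$. In particular, for a white noise $W$ and fixed $i,j$,
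$$\sigma^{i+j+1/2}\,\partial_\sigma^i\partial_z^j\int\varphi_\sigma(u-z)\,W(du)\prec1\qquad(\delta\le\sigma\le n,\ |z|\le n).\tag{9}$$

The positive constants $c,C$ may change from line to line, and $n$ is always large.

### A.2 Proof of Proposition 3.1

**Local approximation.** Put $\vartheta=\Theta'(q)$, so that $v=S(q)^2\vartheta$. Define
$$W_0(u)=n^{1/4}\vartheta^{-1/2}\{\mathbb B(\Theta(q)+\vartheta u/\sqrt n)-\mathbb B(\Theta(q))\},$$
$$M_n(u)=n^{3/4}v^{-1/2}\{(\hat F-F)(q+u/\sqrt n)-(\hat F-F)(q)\}.$$
The process $W_0$ is a two-sided Brownian motion, which we identify with its white noise. The functions $S$ and $\Theta'$ are Lipschitz on $I$, and $\mathbb B(s)-\mathbb B(t)\prec|s-t|^{1/2}+n^{-1}$ on bounded sets. Hence (8) gives
$$M_n(u)-W_0(u)\prec n^{-1/4}(1+|u|),\qquad|u|\le\tau\sqrt n.\tag{10}$$

Let $\xi=\sqrt n(\hat q-q)$ and $\xi_0=-S(q)\mathbb B(\Theta(q))/f(q)$. Outside a negligible event, $|\xi_0|\le\log n$. For $|u|\le2\log n$, (8) and (10) give
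$$\sqrt n\{\hat F(q+u/\sqrt n)-p\}=f(q)(u-\xi_0)+O_\prec(n^{-1/4}).$$
As $\hat F$ is monotone, $\xi-\xi_0\prec n^{-1/4}$.

**Decomposition.** Call a term a *remainder* if it satisfies the bounds stated for $R$. By (1),
$$\hat f(\sigma)=-\sqrt n\int\varphi_\sigma'(u-\xi)\,\hat F(q+u/\sqrt n)\,du.$$
Since $\alpha<1/2$, the region $|u|>\tau\sqrt n$ contributes $O_\prec(e^{-n^c})$ to this integral and to those below, and to their $\sigma$-derivatives. We may therefore modify $F$ outside $I$ so that it is bounded, with three bounded continuous derivatives. Write $\hat F=F+(\hat F-F)$.

The term $F$ contributes $\int\varphi_\sigma(u)f(\hat q+u/\sqrt n)\,du$ to $\hat f(\sigma)$. As $f$ is Lipschitz, replacing $\hat q$ by $q$ changes $X$ by a remainder. With $\pm$ denoting the sign of $f''(q)$, this leaves
$$b(\sigma)=\pm n^{1/4}v^{-1/2}\int\varphi_\sigma(u)\{f(q+u/\sqrt n)-f(q)\}\,du.$$
We have $b(0+)=0$, and the identity $\partial_\sigma\varphi_\sigma=\sigma\varphi_\sigma''$ gives
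$$b'(\sigma)=\pm v^{-1/2}n^{-3/4}\,\sigma\int\varphi_\sigma(u)f''(q+u/\sqrt n)\,du.$$
The last integral tends to $f''(q)$ uniformly for $\sigma\le\sigma_N$. Further derivatives act only on $\sigma\varphi_\sigma$. The assertions about $b$ follow.

The term $\hat F-F$ contributes $\mp\int\varphi_\sigma'(u-\xi)M_n(u)\,du$ to $X$. We have
$$\sigma^i\int|\partial_\sigma^i\varphi_\sigma'(u-\xi)|\,(1+|u|)\,du\prec1.$$
Up to remainders, we can thus replace $M_n$ by $W_0$, using (10), and then $\xi$ by $\xi_0$, using (9). This gives $\pm\int\varphi_\sigma(u-\xi_0)W_0(du)$.

Let $\ell=\sigma_N\log n$. Let $W_1$ be the white noise that equals $W_0$ on $[-\ell,\ell]$ and is an independent copy elsewhere. For $|z|\le\log n$, the integral $\int\varphi_\sigma(u-z)(W_0-W_1)(du)$ and its derivatives have standard deviation $O(e^{-c\log^2n})$. So the stated decomposition holds with
$$Z(\sigma)=\pm\int\varphi_\sigma(u-\xi_0)\,W_1(du).$$

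**Removing the random center.** Write $\xi_0=\xi_1+\zeta$, where
$$\xi_1=-S(q)\,\mathbb B(\Theta(q)-\vartheta\ell/\sqrt n)/f(q).$$
The variable $\xi_1$ is centered Gaussian and independent of $W_1$, and its variance has a positive limit. The variable $\zeta$ is a function of $W_1$, and $\zeta\prec n^{\alpha/2-1/4}$. Let $\phi$ be the density of $\xi_1$, and set
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\phi(\xi_1+\zeta)}{\phi(\xi_1)}.$$
Integrating in $\xi_1$ first shows that $\mathbb Q$ is a probability. It also shows that, under $\mathbb Q$, $W_1$ is a white noise and $\xi_0$ is independent of it, with density $\phi$. Hence $W=\pm W_1(\xi_0+\cdot)$ is a $\mathbb Q$-white noise.

Under both measures, $\xi_1\prec1$ and $\zeta\prec n^{\alpha/2-1/4}$. Therefore $\log(d\mathbb Q/d\mathbb P)\prec n^{\alpha/2-1/4}$ under both. ∎

All bounds to be proved below are polynomial in $n$, and $|X|\le Cn^{3/4}$ by (1). We may therefore work under $\mathbb Q$ and discard negligible events, and we do so from now on.

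### A.3 Proof of Proposition 3.2

Put $L=n^a$. By Proposition 3.1 and (9), on $[\delta,\sigma_N]$,
$$\sigma^iX^{(i)}(\sigma)\prec\sigma^{-1/2}\{1+(\sigma/n^{3/10})^{5/2}\},\qquad0\le i\le3,\tag{11}$$
and the same bound holds for $Z+b$. Moreover,
$$\sigma^{3/2}X'(\sigma)=Y(\sigma)+\sigma^{3/2}b'(\sigma)+O_\prec(n^{-1/4}\sigma^{1/2}),\qquad\sigma^{3/2}b'(\sigma)\asymp(\sigma/n^{3/10})^{5/2}.\tag{12}$$

**Lemma A.1.** *Let $\bar L=L(\log n)^{C_0}$, with $C_0$ large enough. Outside a negligible event, $X'>0$ on $[\bar L/2,\sigma_N]$, and neither $\hat\sigma$ nor any candidate exceeds $\bar L$. Consequently $X(\hat\sigma)\prec\hat\sigma^{-1/2}$.*

*Proof.* If $\alpha\le3/10$, then $\sigma_N<\bar L/2$. Otherwise (12) gives $X'\ge cL^{-3/2}(\log n)^{C_0}$ on $[\bar L/2,\sigma_N]$, which excludes candidates above $\bar L$. By (11), a window next to $L$ has variation $\prec L^{-3/2}$. For large $C_0$, Step 2 prefers it to every window in $[\bar L/2,\sigma_N]$. The last assertion follows from (11). ∎

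Let $A_K$ be the event that no candidate is $\ge K$. Thus $A_\delta$ is the event that there is no candidate at all.

**Lemma A.2.**

*(i) If $K=n^\beta$ with $0<\beta<a$, then $\mathbb Q(A_K)\ge n^{-o(1)}(K/L)^\kappa$.*

*(ii) Fix $\eta>0$. Uniformly for $\delta\le K\le2\bar L$, there is an event $A_K'$, determined by $W$ outside $[-K\log n,K\log n]$, such that $A_K\setminus A_K'$ is negligible and $\mathbb Q(A_K')\le n^{3\eta}(K/L)^\kappa$.*

*Proof.* Put $\gamma=1/\log n$.

(i) If $Y\ge\gamma$ on $[K/2,\bar L]$, then $X'>0$ on $[K/2,\sigma_N]$ by (12) and Lemma A.1. Hence $A_K$ occurs, and (4) gives the bound.

(ii) If $L/K\le n^{3\eta}$, take $A_K'$ to be the whole space, which is allowed because $\kappa<1$. Otherwise let $J=[Kn^\eta,Ln^{-\eta}]$. Let $Y^{\rm out}$ be the part of $Y$ generated by the noise outside $[-K\log n,K\log n]$.

The kernel $\sigma^{3/2}\partial_\sigma\varphi_\sigma$ is bounded by $C\sigma^{-1/2}$. So $Y-Y^{\rm out}$ has variance at most $Cn^{-\eta}\log n$ on $J$. Together with (12), this shows that $Y$, $Y^{\rm out}$ and $\sigma^{3/2}X'$ are within $\gamma$ of each other on $J$. Define
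$$A_K'=\{Y^{\rm out}\ge-2\gamma\text{ on }J\}\cup\{Y^{\rm out}\le2\gamma\text{ on }J\}.$$
By symmetry and (4) at level $-3\gamma$, we get $\mathbb Q(A_K')\le(K/L)^\kappa n^{2\kappa\eta+o(1)}$.

Suppose that $A_K'$ fails. Then there are $s<s'$ in $J$ at which $\sigma^{3/2}X'$ has opposite signs and absolute value above $\gamma$. Say $X'(s)>0>X'(s')$; the other case is symmetric. By (11), the derivative of $\sigma^{3/2}X'$ is $\prec n^{-\eta}$ near $J$. So $X'$ keeps its sign within distance $(w+2)\delta$ of $s$, and likewise of $s'$.

A grid point maximizing $X$ among those in $[s-(w+2)\delta,\,s'+(w+2)\delta]$ must then lie in $[s,s']$. It is a candidate, so $A_K$ fails. ∎

The next lemma controls two kinds of accident: a candidate at a small scale may be unusually accurate, or unusually flat. For a function $g$, put
$$D_0g(\sigma)=\sigma^{1/2}g(\sigma),\qquad D_1g(\sigma)=\sigma^{3/2}\{g(\sigma+\delta)-g(\sigma)\},$$
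$$D_2g(\sigma)=\sigma^{5/2}\{g(\sigma+\delta)-2g(\sigma)+g(\sigma-\delta)\}.$$
Let $B_i(k,\rho)$ be the event that some candidate $\sigma\in[k,2k)$ satisfies $|D_iX(\sigma)|\le\rho$.

**Lemma A.3.** *Uniformly for $\delta\le k\le K\le2\bar L$ and $\rho>0$,*
$$\mathbb Q(A_K\cap B_0(k,\rho))\le n^{o(1)}(K/L)^\kappa(\rho+n^{-1/10}),\tag{13}$$
$$\mathbb Q(A_K\cap B_2(k,\rho))\le n^{o(1)}(K/L)^\kappa(\rho+kn^{-1/3}).\tag{14}$$

*Proof.* By Lemma A.2(ii) we may assume $\rho\le1$.

We first check nondegeneracy. For each $j\ge2$ the vector $(D_0Z,D_1Z,D_2Z)(j\delta)$ is nondegenerate, because Gaussian densities with different variances are linearly independent. By scaling, its covariance converges as $j\to\infty$ to that of $(Z(1),\delta Z'(1),\delta^2Z''(1))$. This limit is also nondegenerate, because $\partial_\sigma^i\varphi_\sigma/\varphi_\sigma$ is a polynomial of degree $2i$. So every pair of coordinates has a density bounded uniformly in $j$.

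Let $g=Z^{\rm in}+b$, where $Z^{\rm in}$ is the part of $Z$ generated by the noise in $[-K\log n,K\log n]$. On $[\delta,3k]$, the difference $Z-Z^{\rm in}$ and its first three derivatives are $\prec n^{-10}$. Set $e=n^{-1/4}k^{1/2}$, so that $e\prec n^{-1/10}$. On $J_k=[k,2k)\cap[\sigma_2,\sigma_{N-1}]$, Proposition 3.1 and (11) give
$$D_iX-D_ig\prec e,\qquad(D_ig)'\prec1/k,\qquad i=0,1,2.$$
At a candidate $\sigma$, the product of the two adjacent increments is nonpositive. Hence
$$|D_1X(\sigma)|\le|D_2X(\sigma)|/\sigma\prec1/k.$$

Put $y=\rho+e$, and retain every $\lceil ky\rceil$-th grid point of $J_k$, starting with the first. At most $C\min(k,1/y)$ points are retained, and every grid point of $J_k$ is within $\delta ky$ of one of them. For a suitable $\Lambda=(\log n)^C$, we obtain:

- on $B_0(k,\rho)$, some retained point has $|D_0g|\le\Lambda y$ and $|D_1g|\le\Lambda(y+1/k)$;
- on $B_2(k,\rho)$, some retained point has $|D_1g|\le\Lambda y$ and $|D_2g|\le\Lambda y$.

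These two conditions involve only $g$, so they are independent of $A_K'$. To bound their probabilities, replace $g$ by $Z+b$, double $\Lambda$, and use the bounded densities. The first has probability at most
$$C\Lambda^2\,y\,(y+1/k)\min(k,1/y)\le2C\Lambda^2y.$$
The second has probability at most $C\Lambda^2\min(ky^2,y)$. Treating $\rho\ge e$ and $\rho<e$ separately,
$$\min(ky^2,y)\le2\rho+4\min(ke^2,e)\le2\rho+4(ke^2)^{1/3}e^{2/3}=2\rho+4kn^{-1/3}.$$
Multiply by $\mathbb Q(A_K')$ and let $\eta\to0$. ∎

**Upper bounds.** Let $k$ and $K$ range over the $O(\log n)$ numbers $2^i\delta\le\bar L$, $i\ge0$. Suppose that Step 1 returns $\hat\sigma\in[k,2k)$ and that the largest candidate $\sigma^+$ lies in $[K,2K)$. Then $k\le K$ and $A_{2K}$ occurs.

The derivative $X'$ vanishes within $\delta$ of $\sigma^+$. By (11) with $i=2$, the window of $\sigma^+$ has variation $\prec K^{-5/2}$. The window of $\hat\sigma$ has no larger variation, and its variation bounds the second difference at $\hat\sigma$. Hence
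$$D_2X(\hat\sigma)\prec(k/K)^{5/2}.$$
By (14), and because $K\le n^{1/3}$ and $\kappa<1$, this situation has probability at most
$$n^{o(1)}\Big(\frac KL\Big)^\kappa\Big\{\Big(\frac kK\Big)^{5/2}+\frac k{n^{1/3}}\Big\}\le n^{o(1)}\Big(\frac KL\Big)^\kappa\frac kK\le n^{o(1)}\Big(\frac kL\Big)^\kappa.$$

Step 2 is used only on $A_\delta$, which has probability at most $n^{o(1)}L^{-\kappa}$ by Lemma A.2(ii). Summing over the dyadic values gives, uniformly for $\delta\le s\le2\bar L$,
$$\mathbb Q(\hat\sigma\le s)\le n^{o(1)}(s/L)^\kappa.$$
This is the upper bound in (5). Since $X(\hat\sigma)\prec\hat\sigma^{-1/2}$, it implies the upper bound in (6). It also gives
$$\mathbb E_{\mathbb Q}|X(\hat\sigma)|^r\le n^{o(1)}\sum_kk^{-r/2}(k/L)^\kappa\le n^{o(1)}L^{-\min(r/2,\kappa)},$$
which is the upper bound in (7).

**Lower bounds.** Fix $\beta\in(0,a)$ and $\eta>0$, and let $K=n^\beta$. With $k$ dyadic as above, consider
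$$\Omega=A_K\setminus\Big(A_\delta\cup\bigcup_{k\le K}B_0(k,n^{-\eta})\Big).$$
By Lemma A.2(ii) and (13), the part removed from $A_K$ has probability at most
$$n^{o(1)}(K/L)^\kappa\big(n^{-\kappa\beta}+n^{-\eta}+n^{-1/10}\big).$$
This is polynomially smaller than the bound in Lemma A.2(i). Therefore
$$\mathbb Q(\Omega)\ge n^{-\kappa(a-\beta)-o(1)}.$$

On $\Omega$ there is at least one candidate, and *every* candidate $\sigma$ satisfies
$$\sigma<n^\beta,\qquad|X(\sigma)|>n^{-\beta/2-\eta}.$$
These inequalities thus hold for any rule that returns a candidate whenever one exists.

Taking $\beta=a-x$ proves the lower bound in (5). Taking $\beta=a-x-4\eta$ and letting $\eta\to0$ proves it in (6). Finally,
$$\mathbb E_{\mathbb Q}|X(\hat\sigma)|^r\ge n^{-r\beta/2-r\eta-\kappa(a-\beta)-o(1)}.$$
Let $\eta\to0$. Then let $\beta\to a$ if $r\le2\kappa$, and $\beta\to0$ otherwise. This proves the lower bound in (7). ∎

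Corollary 3.1 follows from (3) and (7) with $r=1$ and $r=2$.

### A.4 Proof of Proposition 4.1

Now $L=n^{3/10}$. Put
$$t_j=(\sigma_j/L)^{1/2},\qquad U_j=\sigma_j^{1/2}Z(\sigma_j),\qquad H_j=\lambda^{-1/2}U_{j+1}-U_j.$$
By Proposition 3.1, there are deterministic $u_j\asymp h_j\asymp t_j^5$ such that
$$\sqrt L\,X(\sigma_j)=\frac{U_j+u_j}{t_j}+O_\prec(n^{-1/10}),\tag{15}$$
$$\sqrt L\,\{X(\sigma_{j+1})-X(\sigma_j)\}=\frac{H_j+h_j}{t_j}+O_\prec(n^{-1/10}).\tag{16}$$

The sequence $(U_j)$ is stationary, with correlation $\operatorname{sech}^{1/2}(j\log\lambda)$. The Fourier transform of $\operatorname{sech}^{1/2}$ is a positive multiple of $|\Gamma(1/4+\mathrm i\omega/2)|^2$. So the spectral density of $(U_j)$ is bounded away from $0$ and $\infty$.

Consider a vector made of one $U_j$ and at most $2m$ distinct $H_i$. Its coordinates are linearly independent combinations of the $U_i$, and the Gram matrix of their coefficients takes only finitely many values. Its density therefore satisfies, uniformly in the indices,
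$$c\,e^{-C\|z\|^2}\le\text{density}(z)\le C\,e^{-c\|z\|^2}.\tag{17}$$

Choose $j_*\le N-m$ with $t_{j_*}\asymp1$. We prove that
$$\mathbb E_{\mathbb Q}\big|\sqrt L\,X(\check\sigma)\big|^r\asymp\sum_{j\le j_*}t_j^{m-r}.\tag{18}$$
The $t_j$ form a geometric sequence with $t_0\asymp n^{-3/20}$, so (18) gives the three stated orders.

**Upper bound.** Write $\mathbf H_j=(H_j,\dots,H_{j+m-1})$, and define $\mathbf h_j$ similarly. By (16), $\check\jmath=j$ implies
$$\|\mathbf H_j+\mathbf h_j\|\le Ct_j(1+\|\mathbf H_{j_*}\|).\tag{19}$$

If $j\le j_*-m$, the two windows share no increment, and $|\sqrt LX(\sigma_j)|\le C(1+|U_j|)/t_j$. Apply (17) to $(U_j,\mathbf H_j,\mathbf H_{j_*})$, and integrate first in $\mathbf H_j$ over the ball (19). The event $\check\jmath=j$ then contributes at most $Ct_j^{m-r}$ to (18).

If $j>j_*-m$, then $t_j\ge c$ and $|\sqrt LX(\sigma_j)|\le C(|U_j|+t_j^4)$. Since $\|\mathbf h_j\|\asymp t_j^5$, the event (19) has probability at most $Ce^{-ct_j^8}$. By the Cauchy–Schwarz inequality, these indices contribute $O(1)$ in total. This is absorbed by the term $j=j_*$ in (18).

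**Lower bound.** For $j\le j_*$ and fixed $\epsilon\in(0,1)$, let
$$E_j=\Big\{\sum_{i=j}^{j+m-1}\frac{|H_i+h_i|}{t_i}\le\epsilon,\quad|U_j+u_j|\ge1\Big\}.$$
The shifts here are bounded, so (17) gives $\mathbb Q(E_j)\ge c(\epsilon t_j)^m$, with $c$ independent of $\epsilon$.

Suppose that $E_j$ occurs and $\check\jmath\ne j$. The selected window contains an increment with index $i\notin[j,j+m-1]$. By (16), this increment satisfies $|H_i+h_i|\le2\epsilon t_i$. Using (17) again,
$$\mathbb Q(E_j,\ \check\jmath\ne j)\le C(\epsilon t_j)^m\sum_i\epsilon\,t_i\,e^{-ct_i^{10}}\le C\epsilon\,(\epsilon t_j)^m.$$
For a small enough fixed $\epsilon$, it follows that $\mathbb Q(E_j,\ \check\jmath=j)\ge ct_j^m$.

On this event, (15) gives $|\sqrt LX(\check\sigma)|\ge1/(2t_j)$. These events are disjoint, so summing over $j\le j_*$ proves (18). ∎
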